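\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Per}{\mathrm{Per}}
\newcommand{\BV}{\mathrm{BV}}
\newcommand{\PC}{\mathrm{PC}}
\newcommand{\Rmm}{R_{\mathrm{minimax}}}
\newcommand{\Rfix}{R_{\mathrm{fixed}}}
\newcommand{\Ror}{R_{\mathrm{oracle}}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\term}[1]{\textit{\textbf{#1}}}

\title{Total Variation Image Denoising Is Not Minimax Optimal:\\ Exact Rates from Lattice Animals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Total variation (TV) regularization is a standard method for estimating an image from noisy or incomplete data. It is known to be minimax optimal over images of bounded variation up to a logarithmic factor, but it has been unclear whether this factor comes from the estimator or from its analysis. In this paper, we determine the worst-case risk of two-dimensional TV denoising up to universal constants. For $n$ pixels, unit noise, and total variation $t$ with $\log^{3/4}(en)\le t\le n$, the risk is of order $t\log^{3/4}(en/t)$, while the minimax risk is of order $t\log^{1/2}(en/t)$. The estimator is therefore not minimax optimal. This holds for isotropic and anisotropic TV, for binary images, and for every way of choosing the tuning parameter. For images with $s$ nonzero differences, we show that both the risk and the number of Gaussian measurements needed by TV minimization are of order $s\log^{3/2}(en/s)$. The exponents come from the Leighton--Shor theorem, in its form for \emph{greedy lattice animals}. Finally, we construct planar graphs on which TV denoising loses a full factor of $\log n$.
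\end{abstract}

\section{Introduction}

Total variation denoising \citep{rof} estimates an image by least squares, with a penalty on the differences between neighboring pixels. Its natural benchmark is the class of images of bounded total variation. In one dimension, the estimator attains the minimax rate over this class \citep{mammen}. In three or more dimensions, the upper bound of \citet{hr} matches the lower bound of \citet{swt} at the canonical scaling of the class.

In two dimensions, the case for which the method was invented, these bounds do not match. For $n$ pixels, unit noise, and total variation $t\ge1$, \citet{hr} bound the expected sum of squared errors by $O(t\log n)$. The minimax lower bound of \citet{swt} is $\Omega(t\sqrt{\log(en/t)})$ in the main range of $t$. There is a similar gap for piecewise constant images, both in denoising and in compressed sensing. To our knowledge, it has remained open whether TV regularization attains the optimal rate in any of these problems.

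In this paper, we close these gaps, and neither of the known bounds turns out to be the true rate of the estimator. The deciding quantity is the largest amount of noise that a set of pixels can enclose per unit of perimeter. It originates in the theory of random matchings \citep{ls,talagrand} and also governs the random field Ising model \citep{dw}. In a square of side $\ell$, it has order $\log^{3/4}\ell$. We show that a penalty below this level lets noise into the estimate, while a penalty above it damages small features that other estimators can recover.

{\bf Contributions.}
We find the exact order of the worst-case performance of TV regularization for images.
\begin{itemize}
\item In Section~\ref{sec:noise}, we prove matching upper and lower bounds on how well the TV penalty absorbs Gaussian noise at every scale.
\item In Section~\ref{sec:risk}, we determine the risk of TV denoising over bounded variation and piecewise constant images. It exceeds the minimax risk by factors as large as $\log^{1/4}n$ and $\log^{1/2}n$, even if an oracle that knows the true image does the tuning.
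\item In Section~\ref{sec:cs}, we prove that TV minimization needs $\Theta(s\log^{3/2}(en/s))$ Gaussian measurements to recover images with $s$ nonzero differences.
\item In Section~\ref{sec:planar}, we give planar graphs on which the minimax risk is $O(1)$ and the risk of TV denoising is $\Omega(\log n)$.
\end{itemize}
The main text sketches the arguments, and Appendix~\ref{app} proves them in full.

\paragraph{More on related work.}
The closest results are those of \citet{hr} and \citet{swt}; see \citet{padilla} for a discussion of the gap between them. \citet{wang} proved earlier upper bounds by splitting the noise into a low-dimensional part and a part controlled by the penalty. Our upper bounds use a split of the same kind. \citet{cg} study the constrained estimator and its adaptation to rectangles. Recently, \citet{zhang} and \citet{ghoshal} have studied the pointwise behavior of TV denoising. Least squares was already known to be suboptimal over certain convex sets \citep{chatterjee}. \citet{fan} obtain minimax rates for piecewise constant signals with an $\ell_0$ penalty and show that its TV relaxation can be suboptimal on some graphs.

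In compressed sensing, \citet{nw} construct $O(s\log(en/s))$ measurements, adapted to the gradient, from which TV minimization recovers an image. For plain Gaussian measurements, \citet{caixu} prove that $s$ times a power of $\log n$ suffice in two dimensions. Combining the noise estimate of \citet{hr} with the Gaussian width method \citep{crpw,almt} gives $O(s\log^2n)$.

The growth rate $\log^{3/4}\ell$ is not ours. It goes back to \citet{ls}, and we use the Gaussian version of \citet{dw} without reproving it. The minimax rates that we compare against also follow from known tools, chiefly the Haar coefficient bound of \citet{cdpx}, which \citet{hr} also apply to denoising. Our contribution is the exact behavior of TV regularization itself.

\section{Background}

We write $A\lesssim B$ if $A\le CB$ for a universal constant $C$, and $A\asymp B$ if $A\lesssim B\lesssim A$. The norm $\norm{\cdot}$ is Euclidean. For a set $S$ of coordinates, $1_S$ is its indicator, $x(S)=\ip{x}{1_S}$, and $\norm{x}_S$ is the norm of the restriction of $x$ to $S$.

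\subsection{Images and Total Variation}

Let $N\ge2$ be a power of two and let $n=N^2$. An \term{image} is a real function $\theta$ on the grid $\{1,\dots,N\}^2$. Its gradient $\nabla\theta(v)\in\R^2$ has coordinates $\nabla_i\theta(v)=\theta_{v+e_i}-\theta_v$, which we set to zero if $v+e_i$ is outside the grid. Fix $p\in[1,2]$ and define
\[
J(\theta)=\sum_v\norm{\nabla\theta(v)}_p,\qquad \TV(\theta)=\sum_v\norm{\nabla\theta(v)}_1 .
\]
The penalty $J$ is \term{anisotropic total variation} if $p=1$ and \term{isotropic total variation} if $p=2$. None of our constants depends on $p$. We have $J\le\TV\le\sqrt2J$. As $J$ is a seminorm, every subgradient $u\in\partial J(x)$ satisfies
\begin{equation}\label{eq:dual}
|\ip uh|\le J(h)\qquad\text{for all }h .
\end{equation}

The \term{bounded variation class} $\BV(t)$ consists of the images with $\TV(\theta)\le t$. The \term{piecewise constant class} $\PC(s)$ consists of the images whose values differ across at most $s$ edges of the grid. Throughout, we abbreviate
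\[
H(k)=\log(en/k).
\]

\subsection{Denoising and Risk}

We observe $y=\theta^*+g$, where $g\sim N(0,I_n)$. For noise level $\sigma$, replace $t$ by $t/\sigma$ and multiply all risks by $\sigma^2$. \term{TV denoising} is the estimator
\[
\hat\theta_\lambda=\operatorname*{argmin}_\theta\ \tfrac12\norm{y-\theta}^2+\lambda J(\theta).
\]
It equals the constant image $\bar y$ for all large enough $\lambda$, and we write $\hat\theta_\infty=\bar y$. The optimality condition says that the error $\Delta=\hat\theta_\lambda-\theta^*$ satisfies
\begin{equation}\label{eq:kkt}
\Delta=g-\lambda u\qquad\text{for some }u\in\partial J(\hat\theta_\lambda).
\end{equation}

For a class $\Theta$, the \term{minimax risk} is $\Rmm=\inf_{\hat\theta}\sup_{\theta^*\in\Theta}\E\|\hat\theta-\theta^*\|^2$, where the infimum is over all estimators. We compare it with two risks of TV denoising,
\[
\Rfix=\inf_{\lambda\in[0,\infty]}\,\sup_{\theta^*\in\Theta}\E\|\hat\theta_\lambda-\theta^*\|^2,
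\qquad
\Ror=\sup_{\theta^*\in\Theta}\E\inf_{\lambda\ge0}\|\hat\theta_\lambda-\theta^*\|^2 .
\]
We prove upper bounds on $\Rfix$ and lower bounds on the smaller quantity $\Ror$. The lower bounds thus cover every data-driven choice of $\lambda$. They also cover least squares under a constraint on $J$, since its solution is one of the $\hat\theta_\lambda$.

\section{Gaussian Noise and Total Variation}\label{sec:noise}

For a finite set $S\subset\Z^2$, let $\partial S$ be the set of edges of $\Z^2$ with exactly one endpoint in $S$. A connected set is called a \term{lattice animal}. We rely on the following published result.

\begin{theorem}[\citealp{dw}]\label{thm:dw}
Let $(g_v)_{v\in\Z^2}$ be independent standard Gaussians. Let $\mathcal S_r$ be the maximum of $g(S)/|\partial S|$ over connected sets $S\subseteq[-r,r]^2\cap\Z^2$ containing the origin. Then $\E\mathcal S_r\asymp\log^{3/4}r$ for integers $r\ge3$.
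\end{theorem}

Intuitively, the exponent arises as follows. Bending a boundary with slope $\eta$ at one scale captures about $\sqrt\eta$ noise per unit length and lengthens the boundary by a factor $1+\eta^2$. This can be repeated at all $\log r$ scales if $\eta^2=1/\log r$, for a total gain of $\log^{3/4}r$.

For a square $Q\subset\Z^2$, define its \term{noise-to-perimeter ratio}
\[
\Lambda_Q=\Lambda_Q(g)=\max_{\emptyset\ne S\subseteq Q}\frac{|g(S)|}{|\partial S|}.
\]

\begin{lemma}\label{lem:ratio}
There are constants $c_0,C_0>0$ such that every $\ell\times\ell$ square $Q$ satisfies
\[
c_0\log^{3/4}(e\ell)\le\E\Lambda_Q\le C_0\log^{3/4}(e\ell),\qquad \operatorname{Var}\Lambda_Q\le1/16 .
\]
\end{lemma}

\subsection{How Much Penalty Absorbs the Noise}

Our first result says that a penalty of order $H(k)^{3/4}$ absorbs all of the noise, except for a remainder of the size of a $k$-dimensional Gaussian vector.

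\begin{theorem}\label{thm:upper}
There is a constant $C_1$ with the following property. For every $k\in[1,n]$, there is a random variable $Z\ge0$ with $\E Z^2\le17k$ such that
\[
\ip g\theta\le C_1H(k)^{3/4}J(\theta)+Z\norm\theta\qquad\text{for all images }\theta .
\]
\end{theorem}

\begin{proof}[Sketch of proof of Theorem~\ref{thm:upper}]
Cut the grid into about $k$ square tiles. On each tile, subtract the median of $\theta$ and apply the definition of $\Lambda_Q$ to the level sets. A union bound over the tiles would cost an extra $\sqrt{\log k}$. Instead, we move the noise on each tile to the nearest vector whose ratio is at most $2\E\Lambda_Q$. By Gaussian isoperimetry, the expected squared length of this move is at most $1/2$. See Appendix~\ref{app:upper}.
\end{proof}

\paragraph{Comparison with Electrical Flow Bounds.}
Bounding $\ip g\theta$ by a multiple of $\TV(\theta)$ amounts to routing the demands $g-\bar g$ through the grid with small congestion. The analysis of \citet{hr} corresponds to using the electrical flow. On an edge $\{u,v\}$, this flow has standard deviation $\norm{L^+(1_u-1_v)}$, where $L$ is the Laplacian. This is the biharmonic distance of \citet{lipman}, and it is $O(\sqrt{\log n})$ for neighboring pixels. Taking a maximum over the edges gives congestion $O(\log n)$. Theorem~\ref{thm:upper} works with cuts, which by duality correspond to the best routing for the given $g$.

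\subsection{No Penalty Both Absorbs the Noise and Preserves Small Features}

We next construct hard images. Let $\ell_0$ be a sufficiently large universal power of two. Let $\ell$ be a power of two with $\ell_0\le\ell\le N$, and put $\kappa=\log^{3/4}(e\ell)$. Divide the grid into $n/\ell^2$ tiles of side $\ell$. Choose integers $1\le j\le n/\ell^2$ and $1\le b\le\kappa$, and a height $a>0$.

In each of $j$ tiles, choose a square \term{window} of side $b+2b^2$. This is possible because $3\kappa^2\le\ell$ when $\ell_0$ is large. The \term{test image} equals $a$ on the central $b\times b$ square of each window and equals zero elsewhere. It has $4bj$ nonzero differences and total variation $4abj$.

\begin{theorem}\label{thm:lower}
There is a constant $c_1>0$ such that the following holds for every test image $\theta^*$. With probability at least $1/2$, all images $x$, subgradients $u\in\partial J(x)$, and numbers $\lambda\ge0$ satisfy
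\[
\norm{g-\lambda u}^2+\norm{x-\theta^*}^2\ge c_1\,j\min\{ab,\kappa\}^2 .
\]
\end{theorem}

We will use this theorem in two ways. For denoising, we take $x=\hat\theta_\lambda$, and both terms on the left equal the squared error by \eqref{eq:kkt}. For compressed sensing, we take $x=\theta^*$.

\begin{proof}[Sketch of proof of Theorem~\ref{thm:lower}]
If $\lambda$ is small compared with $\kappa$, most tiles contain a set with more noise than $\lambda u$ can cancel. Suppose instead that $\lambda\gtrsim\kappa$. If $x$ is accurate on a window, then a component of $\{x>a/2\}$ lies inside that window. The next lemma shows that $u$ must be large on this component. It replaces the coarea formula, which fails for discrete isotropic TV.

\begin{lemma}\label{lem:level}
Let $u\in\partial J(x)$. Let $S$ be a connected component of $\{v:x_v>\tau\}$ that does not meet the border of the grid, and let $\varphi=(x-\tau)1_S$. Then $\ip u\varphi\ge\TV(\varphi)/6$.
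\end{lemma}

A window is so small that its ratio is typically $o(\kappa)$, so the noise there cannot cancel $\lambda u$. See Appendices~\ref{app:level} and~\ref{app:lower}.
\end{proof}

\section{The Risk of Total Variation Denoising}\label{sec:risk}

We can now state our main results.

\begin{theorem}\label{thm:bv}
Let $1\le t\le n$. Over the class $\BV(t)$,
\[
\Ror\asymp\Rfix\asymp t\min\{t,H(t)^{3/4}\},
\qquad\text{while}\qquad
\Rmm\asymp t\min\{t,H(t)^{1/2}\}.
\]
The lower bound on $\Ror$ is attained by an image with values in $\{0,1\}$.
\end{theorem}

\begin{theorem}\label{thm:pc}
Let $4\le s\le n$ be an integer. Over the class $\PC(s)$,
\[
\Ror\asymp\Rfix\asymp sH(s)^{3/2},
\qquad\text{while}\qquad
\Rmm\asymp sH(s).
\]
\end{theorem}

The canonical scaling $t=\sqrt n$ corresponds to a fixed picture viewed at increasing resolution. At this scaling, the worst-case error per pixel of TV denoising is of order $n^{-1/2}\log^{3/4}n$, while Haar wavelet thresholding achieves $n^{-1/2}\log^{1/2}n$. Thus wavelet thresholding has a strictly better worst-case rate than TV denoising on the class defined by the TV penalty. Table~\ref{tab} summarizes the rates.

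\begin{table}[ht]
\centering
\caption{Worst-case squared error for $\log^{3/4}(en)\le t\le n$ and $4\le s\le n$. The previous bounds follow from Theorem~2 and Proposition~4 of \citet{hr}, for $p=1$.}\label{tab}
\smallskip
\begin{tabular}{cccc}
\toprule
Class & Previous upper bound & TV denoising (exact order) & Minimax\\
\midrule
$\BV(t)$ & $t\log n$ & $t\log^{3/4}(en/t)$ & $t\log^{1/2}(en/t)$\\
$\PC(s)$ & $s\log^2n$ & $s\log^{3/2}(en/s)$ & $s\log(en/s)$\\
\bottomrule
\end{tabular}
\end{table}

\begin{proof}[Sketch of proof of Theorems~\ref{thm:bv} and~\ref{thm:pc}]
For the upper bounds, we insert Theorem~\ref{thm:upper}, with $k=t$ or $k=s$, into the usual basic inequality for penalized least squares. For the lower bounds, we apply Theorem~\ref{thm:lower}. In the main range of $t$, the hard image in $\BV(t)$ consists of about $t/\kappa$ squares of side $\kappa$ and height one. The hard image in $\PC(s)$ consists of about $s$ single pixels of height $\kappa$. See Appendix~\ref{app:risk}.
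\end{proof}

\section{Compressed Sensing by Total Variation Minimization}\label{sec:cs}

Let $A$ be an $m\times n$ matrix with independent $N(0,1/m)$ entries. Given $y=A\theta^*+e$ with $\norm e\le\varepsilon$, \term{TV minimization} returns
\begin{equation}\label{eq:cs}
\hat\theta\in\operatorname*{argmin}\{J(\theta):\norm{A\theta-y}\le\varepsilon\}.
\end{equation}
Let $\delta_s(\theta)$ be the sum of $|\theta_u-\theta_v|$ over all edges except the $s$ with the largest differences. It vanishes exactly on $\PC(s)$.

\begin{theorem}\label{thm:cs}
There are constants $c,C>0$ such that the following hold for all integers $4\le s\le n$.
\begin{enumerate}
\item[(1)] If $m\ge CsH(s)^{3/2}$, then with probability at least $1-e^{-m/32}$, for all $\theta^*$, $\varepsilon$ and $e$, every solution of \eqref{eq:cs} satisfies
\[
\|\hat\theta-\theta^*\|\le\max\{4\varepsilon,\ \delta_s(\theta^*)/\sqrt s\}.
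\]
\item[(2)] There is a fixed $\theta^*\in\PC(s)$ such that, if $1\le m\le csH(s)^{3/2}$ and $\varepsilon=0$, then $\theta^*$ solves \eqref{eq:cs} with probability at most $\exp(-csH(s)^{3/2})$.
\end{enumerate}
\end{theorem}

The familiar count $s\log(en/s)$ for sparse vectors therefore does not carry over to TV minimization with Gaussian measurements. In particular, the adapted measurements of \citet{nw} are more efficient than Gaussian ones by an unbounded factor.

\begin{proof}[Sketch of proof of Theorem~\ref{thm:cs}]
Theorem~\ref{thm:upper} bounds the Gaussian width of the set of possible error directions. Theorem~\ref{thm:lower} shows that $g$ is far from the cone generated by $\partial J(\theta^*)$, so the polar cone is wide. Gordon's inequality turns these two width estimates into the two claims. See Appendix~\ref{app:cs}.
\end{proof}

\section{Larger Gaps on Planar Graphs}\label{sec:planar}

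On a general graph, take $J(\theta)=\TV(\theta)$ to be the sum of $|\theta_u-\theta_v|$ over the edges. The estimator and the risks are defined as before. One might expect the loss to stay at $\log^{1/4}n$ for all planar graphs. It can be much larger.

\begin{theorem}\label{thm:planar}
There are connected, unweighted planar graphs with arbitrarily many vertices $n$ such that, over $\BV(1)$, we have $\Rmm\le3$ and $\Ror\gtrsim\log n$.
\end{theorem}

\begin{proof}[Sketch of proof of Theorem~\ref{thm:planar}]
Diamond graphs satisfy a two-dimensional isoperimetric inequality, as the grid does \citep{bgs}. However, a cut in a diamond graph can be moved at every scale without becoming longer, so it can capture noise of order $\log n$ per cut edge. We attach a cluster of order $\log n$ vertices by a single edge. Any penalty that absorbs the noise then distorts this cluster. See Appendix~\ref{app:planar}.
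\end{proof}

\section{Concluding Remarks}

We have determined the worst-case behavior of two-dimensional TV regularization up to constants, for denoising and for Gaussian compressed sensing. In each case the method misses the optimal rate. The cause is that a single parameter sets both the price of long, winding contours, which fit noise well, and the price of small, compact features.

{\bf Limitations and future work.}
The gaps on the grid grow slowly and we have not optimized constants, so our results do not say which method is better at practical image sizes. We treat Gaussian noise and measurements, on square grids whose side is a power of two. Our lower bounds are also worst-case statements that rely on features of polylogarithmic size. They leave open whether a finely tuned penalty avoids logarithmic factors on smooth images.

\begin{thebibliography}{99}\small

\bibitem[Amelunxen et~al.(2014)]{almt}
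D.~Amelunxen, M.~Lotz, M.~McCoy, and J.~Tropp. Living on the edge: phase transitions in convex programs with random data. \emph{Information and Inference}, 3, 2014.

\bibitem[Baudier et~al.(2023)]{bgs}
F.~Baudier, C.~Gartland, and T.~Schlumprecht. $L_1$-distortion of Wasserstein metrics: a tale of two distortions. \emph{Trans. Amer. Math. Soc. Ser. B}, 10, 2023.

\bibitem[Birg\'e and Massart(2001)]{bm}
L.~Birg\'e and P.~Massart. Gaussian model selection. \emph{J. Eur. Math. Soc.}, 3, 2001.

\bibitem[Cai and Xu(2015)]{caixu}
J.-F. Cai and W.~Xu. Guarantees of total variation minimization for signal recovery. \emph{Information and Inference}, 4, 2015.

\bibitem[Chandrasekaran et~al.(2012)]{crpw}
V.~Chandrasekaran, B.~Recht, P.~Parrilo, and A.~Willsky. The convex geometry of linear inverse problems. \emph{Found. Comput. Math.}, 12, 2012.

\bibitem[Chatterjee and Ghoshal(2026)]{ghoshal}
Sabyasachi Chatterjee and D.~Ghoshal. Pointwise minmax representations for total variation denoising on graphs. arXiv:2611.25287, 2026.

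\bibitem[Chatterjee and Goswami(2021)]{cg}
Sabyasachi Chatterjee and S.~Goswami. New risk bounds for 2D total variation denoising. \emph{IEEE Trans. Inform. Theory}, 67, 2021.

\bibitem[Chatterjee(2014)]{chatterjee}
Sourav Chatterjee. A new perspective on least squares under convex constraint. \emph{Ann. Statist.}, 42, 2014.

\bibitem[Cohen et~al.(1999)]{cdpx}
A.~Cohen, R.~DeVore, P.~Petrushev, and H.~Xu. Nonlinear approximation and the space $BV(\R^2)$. \emph{Amer. J. Math.}, 121, 1999.

\bibitem[Ding and Wirth(2023)]{dw}
J.~Ding and M.~Wirth. Correlation length of the two-dimensional random field Ising model via greedy lattice animal. \emph{Duke Math. J.}, 172, 2023.

\bibitem[Donoho and Johnstone(1994)]{dj}
D.~Donoho and I.~Johnstone. Minimax risk over $\ell_p$-balls for $\ell_q$-error. \emph{Probab. Theory Related Fields}, 99, 1994.

\bibitem[Fan and Guan(2018)]{fan}
Z.~Fan and L.~Guan. Approximate $\ell_0$-penalized estimation of piecewise-constant signals on graphs. \emph{Ann. Statist.}, 46, 2018.

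\bibitem[Gordon(1985)]{gordon}
Y.~Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J. Math.}, 50, 1985.

\bibitem[H\"utter and Rigollet(2016)]{hr}
J.-C. H\"utter and P.~Rigollet. Optimal rates for total variation denoising. In \emph{COLT}, 2016. arXiv:1603.09388.

\bibitem[Leighton and Shor(1989)]{ls}
T.~Leighton and P.~Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. \emph{Combinatorica}, 9, 1989.

\bibitem[Lipman et~al.(2010)]{lipman}
Y.~Lipman, R.~Rustamov, and T.~Funkhouser. Biharmonic distance. \emph{ACM Trans. Graph.}, 29, 2010.

\bibitem[Mammen and van~de Geer(1997)]{mammen}
E.~Mammen and S.~van~de Geer. Locally adaptive regression splines. \emph{Ann. Statist.}, 25, 1997.

\bibitem[Needell and Ward(2013)]{nw}
D.~Needell and R.~Ward. Stable image reconstruction using total variation minimization. \emph{SIAM J. Imaging Sci.}, 6, 2013.

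\bibitem[Padilla et~al.(2018)]{padilla}
O.~H. Madrid Padilla, J.~Sharpnack, J.~Scott, and R.~J. Tibshirani. The DFS fused lasso: linear-time denoising over general graphs. \emph{JMLR}, 18, 2018.

\bibitem[Rudin et~al.(1992)]{rof}
L.~Rudin, S.~Osher, and E.~Fatemi. Nonlinear total variation based noise removal algorithms. \emph{Physica D}, 60, 1992.

\bibitem[Sadhanala et~al.(2016)]{swt}
V.~Sadhanala, Y.-X. Wang, and R.~J. Tibshirani. Total variation classes beyond 1d: minimax rates, and the limitations of linear smoothers. In \emph{NeurIPS}, 2016.

\bibitem[Talagrand(2014)]{talagrand}
M.~Talagrand. \emph{Upper and Lower Bounds for Stochastic Processes}. Springer, 2014.

\bibitem[Wang et~al.(2016)]{wang}
Y.-X. Wang, J.~Sharpnack, A.~Smola, and R.~J. Tibshirani. Trend filtering on graphs. \emph{JMLR}, 17, 2016.

\bibitem[Zhang(2026)]{zhang}
T.~Zhang. Elementwise error, risk, and level-set geometry for two-dimensional total variation denoising. arXiv:2611.40270, 2026.

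\end{thebibliography}

\appendix
\section{Proofs}\label{app}

We use two standard Gaussian facts. First, a $K$-Lipschitz function of $g$ is sub-Gaussian about its mean with parameter $K$, and its variance is at most $K^2$. Second, if a closed set $\mathcal A$ has $\Pr(g\in\mathcal A)\ge1/2$, then the Gaussian isoperimetric inequality gives $\Pr(\operatorname{dist}(g,\mathcal A)>r)\le\Pr(N(0,1)>r)$ for $r>0$. Hence $\E\operatorname{dist}(g,\mathcal A)^2\le1/2$.

\subsection{Proof of Lemma~\ref{lem:ratio}}

If $S$ meets $r_1$ rows and $r_2$ columns, then $|S|\le r_1r_2$ and $|\partial S|\ge2r_1+2r_2$. Therefore
\begin{equation}\label{eq:iso}
|\partial S|\ge4\sqrt{|S|}.
\end{equation}
It follows that $\Lambda_Q$ and $\mathcal S_r$ are $\frac14$-Lipschitz functions of $g$. This proves the variance bound.

Both $g(S)$ and $|\partial S|$ are additive over the connected components of $S$, so $\Lambda_Q$ is attained by a connected set. Choosing a pixel of that set and a sign, we see that $\Lambda_Q$ is at most the maximum of $2\ell^2$ random variables, each distributed as $\mathcal S_{\ell+2}$. The sub-Gaussian maximal inequality and Theorem~\ref{thm:dw} give
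\[
\E\Lambda_Q\le\E\mathcal S_{\ell+2}+\tfrac14\sqrt{2\log(2\ell^2)}\lesssim\log^{3/4}(e\ell).
\]
If $\ell\ge7$, then $Q$ contains a translate of $[-r,r]^2\cap\Z^2$ with $r=\lfloor(\ell-1)/2\rfloor\ge3$. Hence $\E\Lambda_Q\ge\E\mathcal S_r\gtrsim\log^{3/4}(e\ell)$. If $\ell<7$, a single pixel gives $\E\Lambda_Q\ge\E|g_v|/4\gtrsim1$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

For a finitely supported function $\varphi$ on $\Z^2$, let $\Per(\varphi)$ be the sum of $|\varphi_u-\varphi_v|$ over all edges of $\Z^2$. For a square $Q$, let $\TV_Q$ be the same sum over the edges inside $Q$.

\begin{lemma}\label{lem:coarea}
Let $Q$ be an $\ell\times\ell$ square.
\begin{enumerate}
\item[(1)] If $\varphi$ is supported in $Q$, then $\norm\varphi\le\Per(\varphi)/4$, and $|\ip x\varphi|\le\Lambda_Q(x)\Per(\varphi)$ for every $x$.
\item[(2)] If $\mu$ is a median of $\theta$ on $Q$ and $\varphi=(\theta-\mu)1_Q$, then $\Per(\varphi)\le9\,\TV_Q(\theta)$.
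\end{enumerate}
\end{lemma}

\begin{proof}
Let $S_\tau^\pm=\{v:\pm\varphi_v>\tau\}$. Then
\[
\varphi=\int_0^\infty(1_{S_\tau^+}-1_{S_\tau^-})\,d\tau,
\qquad
\Per(\varphi)=\int_0^\infty(|\partial S_\tau^+|+|\partial S_\tau^-|)\,d\tau .
\]
Part (1) follows from the triangle inequality, \eqref{eq:iso}, and the definition of $\Lambda_Q$.

In part (2), every $S_\tau^\pm$ has at most $\ell^2/2$ pixels, and $\TV_Q(\theta)$ is the same integral counting only edges inside $Q$. So let $S\subseteq Q$ have $|S|\le\ell^2/2$, and let $\beta$ be the number of edges of $\partial S$ inside $Q$. It suffices to show that at most $8\beta$ edges of $\partial S$ leave $Q$.

Call a row or column of $Q$ mixed if it meets both $S$ and $Q\setminus S$. There are at most $\beta$ mixed rows and columns. If $S$ contains no entire row or column, then each edge of $\partial S$ leaving $Q$ extends a mixed one, so there are at most $2\beta$ such edges. Otherwise, say that $S$ contains an entire row. Then every column meets $S$, and at most $\ell/2$ columns lie in $S$. Hence $\beta\ge\ell/2$, and at most $4\ell\le8\beta$ edges leave $Q$.
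\end{proof}

We now prove the theorem. Let $\ell\ge1$ be the smallest power of two with $n/\ell^2\le k$. Then $\ell\le N$ and $\ell\le2\sqrt{n/k}$, so $\log(e\ell)\le2H(k)$. Divide the grid into $n/\ell^2$ tiles of side $\ell$, and put $M=2C_0\log^{3/4}(e\ell)$.

Fix a tile $Q$. By Markov's inequality, the restriction of $g$ to $Q$ lies in the closed convex set $\{x\in\R^Q:\Lambda_Q(x)\le M\}$ with probability at least $1/2$. Let $x$ be the nearest point of this set, and let $d_Q=\norm{g-x}_Q$. Then $\E d_Q^2\le1/2$.

Given $\theta$, let $\mu$ and $\varphi$ be as in Lemma~\ref{lem:coarea}(2). At least half of the pixels of $Q$ have $|\theta_v|\ge|\mu|$. Thus $\ell|\mu|\le\sqrt2\norm\theta_Q$ and $\norm\varphi\le3\norm\theta_Q$. By Lemma~\ref{lem:coarea},
\[
\sum_{v\in Q}g_v\theta_v=\ip x\varphi+\ip{g-x}\varphi+\mu\,g(Q)\le9M\,\TV_Q(\theta)+\xi_Q\norm\theta_Q,
\]
where $\xi_Q=3d_Q+2|g(Q)|/\ell$. The variable $\xi_Q$ does not depend on $\theta$, and $\E\xi_Q^2\le18\cdot\frac12+8=17$.

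Let $Z^2=\sum_Q\xi_Q^2$, so that $\E Z^2\le17k$. Summing over the tiles and applying Cauchy--Schwarz gives
\[
\ip g\theta\le9M\,\TV(\theta)+Z\norm\theta .
\]
The theorem follows because $\TV\le\sqrt2J$ and $M\lesssim H(k)^{3/4}$. \qed

\subsection{Proof of Lemma~\ref{lem:level}}\label{app:level}

By the sum and chain rules for subgradients, $\ip u\varphi=\sum_v\ip{z_v}{\nabla\varphi(v)}$, where $z_v$ is a subgradient of $\norm\cdot_p$ at $\nabla x(v)$. Whenever $\nabla_ix(v)\ne0$,
\begin{equation}\label{eq:z}
z_{v,i}=\operatorname{sign}(\nabla_ix(v))\left(\frac{|\nabla_ix(v)|}{\norm{\nabla x(v)}_p}\right)^{p-1}.
\end{equation}

Since $S$ is a component of $\{x>\tau\}$, every neighbor $w\notin S$ of a pixel in $S$ has $x_w\le\tau$. Hence each nonzero $\nabla_i\varphi(v)$ has the sign of $\nabla_ix(v)$ and is no larger in absolute value. In particular, $z_{v,i}\nabla_i\varphi(v)\ge0$ for all $v$ and $i$.

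Suppose that $\nabla_i\varphi(v)<0$. As $\varphi\ge0$, we have $v\in S$ and
\[
|\nabla_i\varphi(v)|\le\min\{\varphi_v,|\nabla_ix(v)|\}.
\]
Let $i^*$ be a coordinate in which $\nabla x(v)$ has the largest absolute value. By \eqref{eq:z}, $|z_{v,i^*}|\ge2^{-(p-1)/p}\ge2^{-1/2}$. Moreover, $|\nabla_{i^*}\varphi(v)|$ equals $|\nabla_{i^*}x(v)|$ if $v+e_{i^*}\in S$, and it equals $\varphi_v$ otherwise. In both cases it is at least $|\nabla_i\varphi(v)|$.

Writing $r_-=\max\{-r,0\}$, we have shown that every pixel $v$ satisfies
\[
\ip{z_v}{\nabla\varphi(v)}\ge2^{-1/2}\max_i(\nabla_i\varphi(v))_-\ge2^{-3/2}\sum_i(\nabla_i\varphi(v))_- .
\]
Since $\varphi$ vanishes on the border, its differences sum to zero along each row and column. So $\sum_{v,i}(\nabla_i\varphi(v))_-=\TV(\varphi)/2$, and $\ip u\varphi\ge2^{-5/2}\,\TV(\varphi)\ge\TV(\varphi)/6$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

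Call a tile $Q$ \emph{noisy} if $\Lambda_Q\ge c_0\kappa/2$. Call a window $W$ \emph{quiet} if $\Lambda_W\le c_0\kappa/48$. By Lemma~\ref{lem:ratio} and Chebyshev's inequality, a tile fails to be noisy with probability at most $1/(4c_0^2\kappa^2)$. By Markov's inequality, a window fails to be quiet with probability at most $48C_0\log^{3/4}(3e\kappa^2)/(c_0\kappa)$.

We take $\ell_0$ so large that both probabilities are at most $1/8$ for all $\ell\ge\ell_0$. Apply Markov's inequality to the two numbers of failures. With probability at least $1/2$, at least half of the tiles are noisy and at least half of the windows are quiet. We work on this event. Fix $x$, $u$ and $\lambda$, and write $\rho=g-\lambda u$.

\paragraph{Case 1: $\lambda\le c_0\kappa/4$.}
Let $Q$ be a noisy tile, and let $S$ attain $\Lambda_Q$. By \eqref{eq:dual}, $|u(S)|\le J(1_S)\le|\partial S|$. With \eqref{eq:iso}, this gives
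\[
\sqrt{|S|}\,\norm\rho_Q\ge|\rho(S)|\ge(\Lambda_Q-\lambda)|\partial S|\ge c_0\kappa\sqrt{|S|}.
\]
There are at least $j/2$ noisy tiles, so $\norm\rho^2\ge c_0^2\kappa^2j/2$.

\paragraph{Case 2: $\lambda>c_0\kappa/4$.}
Let $W$ be a quiet window with central square $B$. If $x\le a/2$ throughout $B$, then $\norm{x-\theta^*}_W\ge ab/2$. Otherwise, let $S$ be a component of $\{x>a/2\}$ that meets $B$.

Suppose that $S$ meets the outermost ring of pixels of $W$. Follow a path in $S$ from $B$ until it first reaches this ring. Its $\ell_\infty$ distance from $B$ takes each of the values $1,\dots,b^2$. So the path visits at least $b^2$ pixels of $W\setminus B$, and at each of them $x>a/2$ and $\theta^*=0$. Again $\norm{x-\theta^*}_W\ge ab/2$.

In the remaining situation, $S$ lies strictly inside $W$. Let $\varphi=(x-a/2)1_S$, so that $\Per(\varphi)=\TV(\varphi)>0$. Lemmas~\ref{lem:level} and~\ref{lem:coarea}(1) give
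\[
\tfrac14\TV(\varphi)\norm\rho_W\ge-\ip\rho\varphi=\lambda\ip u\varphi-\ip g\varphi\ge\left(\frac\lambda6-\Lambda_W\right)\TV(\varphi).
\]
Hence $\norm\rho_W\ge4(c_0\kappa/24-c_0\kappa/48)=c_0\kappa/12$.

Every quiet window therefore contributes at least $\min\{ab/2,c_0\kappa/12\}^2$ to $\norm\rho^2+\norm{x-\theta^*}^2$. The windows are disjoint, and at least $j/2$ of them are quiet. \qed

\subsection{Proof of Theorems~\ref{thm:bv} and~\ref{thm:pc}}\label{app:risk}

Every pixel has at most four neighbors, so $\sum_v\norm{\nabla h(v)}_2^2\le8\norm h^2$. By Cauchy--Schwarz, every set $T$ of at most $s$ pixels satisfies
\begin{equation}\label{eq:compat}
\sum_{v\in T}\norm{\nabla h(v)}_p\le\sum_{v\in T}\norm{\nabla h(v)}_1\le4\sqrt s\norm h .
\end{equation}

\paragraph{Upper bounds for TV denoising.}
Let $\lambda=C_1H(k)^{3/4}$, and let $Z$ be given by Theorem~\ref{thm:upper}. By \eqref{eq:kkt} and the subgradient inequality,
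\begin{align*}
\norm\Delta^2&=\ip g\Delta-\lambda\ip u\Delta\\
&\le Z\norm\Delta+\lambda\big(J(\Delta)+J(\theta^*)-J(\theta^*+\Delta)\big)\\
&\le Z\norm\Delta+2\lambda\sum_v\min\{\norm{\nabla\theta^*(v)}_p,\norm{\nabla\Delta(v)}_p\}.
\end{align*}
The last step is the triangle inequality at each pixel.

For $\theta^*\in\PC(s)$, take $k=s$. The last sum is at most $4\sqrt s\norm\Delta$ by \eqref{eq:compat}. Thus $\norm\Delta\le Z+8\lambda\sqrt s$ and $\E\norm\Delta^2\lesssim sH(s)^{3/2}$.

For $\theta^*\in\BV(t)$, take $k=t$. The last sum is at most $t$. Thus $\norm\Delta^2\le Z^2+4\lambda t$ and $\E\norm\Delta^2\lesssim tH(t)^{3/4}$. Alternatively, take $\lambda=\infty$. Lemma~\ref{lem:coarea}, applied to the whole grid, shows that $\theta^*$ is within distance $9t/4$ of a constant image. So $\bar y$ has risk at most $1+(9t/4)^2\lesssim t^2$.

\paragraph{Lower bounds for TV denoising.}
By \eqref{eq:dual} and \eqref{eq:kkt}, $\Delta$ has the same mean as $g$ for every $\lambda$. Hence $\E\inf_\lambda\norm\Delta^2\ge1$ for every image, including the zero image. This proves both lower bounds if $n<4\ell_0^2$, and it proves the one in Theorem~\ref{thm:bv} if $t<4$.

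In the remaining cases, let $k$ denote $t$ or $s$. Replacing $k$ by $\min\{k,n/\ell_0^2\}$ shrinks the class and reduces the claimed rate by a factor of at most $\ell_0^4$. So we may assume that $4\le k\le n/\ell_0^2$. Let $\ell$ be the largest power of two with $n/\ell^2\ge k$. Then $\ell_0\le\ell\le N$ and $\frac12\sqrt{n/k}<\ell\le\sqrt{n/k}$. In particular, $\kappa\asymp H(k)^{3/4}$.

For any test image, Theorem~\ref{thm:lower} with $x=\hat\theta_\lambda$ and \eqref{eq:kkt} give
\[
\E\inf_\lambda\|\hat\theta_\lambda-\theta^*\|^2\ge\frac{c_1}4\,j\min\{ab,\kappa\}^2 .
\]
For $\BV(t)$, choose
\[
a=1,\qquad b=\lfloor\min\{t/4,\kappa\}\rfloor,\qquad j=\lfloor t/(4b)\rfloor .
\]
Then $1\le b\le\kappa$ and $1\le j\le n/\ell^2$. The test image is binary and has total variation $4bj\le t$. Moreover, $jb^2\ge tb/8\gtrsim t\min\{t,H(t)^{3/4}\}$.

For $\PC(s)$, choose
\begin{equation}\label{eq:spikes}
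a=\kappa,\qquad b=1,\qquad j=\lfloor s/4\rfloor .
\end{equation}
The test image lies in $\PC(s)$, and $j\kappa^2\gtrsim sH(s)^{3/2}$.

\paragraph{Minimax rates.}
These follow from known results, and we include the derivation for completeness. In the model $y=\theta^*+g$, the minimax risk over the $\ell_1$ ball of radius $r\in[1/4,n]$ is of order $r\min\{r,H(r)^{1/2}\}$. Over vectors with at most $j$ nonzero entries, where $1\le j\le n$, it is of order $jH(j)$ \citep{dj,bm}. As observed by \citet{swt}, $\BV(t)$ contains the $\ell_1$ ball of radius $t/4$. Similarly, $\PC(s)$ contains all vectors with at most $\lfloor s/4\rfloor$ nonzero entries. This proves both lower bounds.

For the upper bound over $\BV(t)$, let $\beta_1,\dots,\beta_{n-1}$ be the nonconstant coefficients of $\theta^*$ in the orthonormal bivariate Haar basis. The theorem of \citet{cdpx}, in the discrete form given by \citet{nw}, states that
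\[
\#\{i:|\beta_i|>r\}\lesssim\TV(\theta^*)/r\qquad\text{for all }r>0 .
\]
Keep the constant coefficient of $y$, and soft-threshold the others at $\tau=\sqrt{2H(t)}$. If the noise $\zeta_i$ in coefficient $i$ has $|\zeta_i|\le\tau$, the error in that coefficient is at most $\min\{|\beta_i|,2\tau\}$. Soft-thresholding is $1$-Lipschitz, so in general the error is at most $\min\{|\beta_i|,2\tau\}+(|\zeta_i|-\tau)_+$. Now $\E(|\zeta_i|-\tau)_+^2\le e^{-\tau^2/2}\le t/n$, and
\[
\sum_i\min\{|\beta_i|,2\tau\}^2=\int_0^{2\tau}2r\,\#\{i:|\beta_i|>r\}\,dr\lesssim\tau t .
\]
The risk is therefore $O(tH(t)^{1/2})$. We saw above that $\bar y$ has risk $O(t^2)$.

For the upper bound over $\PC(s)$, use least squares over this class. Its error $\Delta$ lies in $\PC(2s)$ and satisfies $\norm\Delta^2\le2\ip g\Delta$. The grid has fewer than $2n$ edges, so $\PC(2s)$ is a union of at most $(en/s)^{2s}$ subspaces, each of dimension at most $2s+1$. Let $P$ range over the projections onto them. Then
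\[
\E\norm\Delta^2\le4\,\E\max_P\norm{Pg}^2\le16\log\sum_P\E e^{\norm{Pg}^2/4}\le16\log\big((en/s)^{2s}\,2^{s+1/2}\big)\lesssim sH(s).
\]
This completes the proof of both theorems. \qed

\subsection{Proof of Theorem~\ref{thm:cs}}\label{app:cs}

Let $w(X)=\E\max_{x\in X}\ip gx$ denote Gaussian width. We use the following form of the comparison inequality of \citet{gordon}, combined with Gaussian concentration. If $X$ and $Y$ are nonempty closed subsets of two Euclidean unit spheres, and $G$ is a standard Gaussian matrix of the matching size, then for every $r\ge0$,
\begin{equation}\label{eq:gordon}
\Pr\Big(\min_{x\in X}\max_{z\in Y}\ip{Gx}z\le w(Y)-w(X)-r\Big)\le e^{-r^2/2}.
\end{equation}

\paragraph{Part (1).}
Let $X=\{h:\norm h=1,\ J(h)\le10\sqrt s\}$. Theorem~\ref{thm:upper} with $k=s$ gives $w(X)\lesssim\sqrt s\,H(s)^{3/4}$. Let $Y$ be the unit sphere of $\R^m$, so that $w(Y)\ge\sqrt{m-1}$. If $C$ is large, then $w(Y)-w(X)\ge3\sqrt m/4$. Apply \eqref{eq:gordon} with $G=\sqrt mA$ and $r=\sqrt m/4$. With probability at least $1-e^{-m/32}$, we have $\norm{Ah}\ge1/2$ for all $h\in X$.

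On this event, let $h=\hat\theta-\theta^*$ and $\delta=\delta_s(\theta^*)$. There is a set $T$ of at most $s$ pixels with $\sum_{v\notin T}\norm{\nabla\theta^*(v)}_p\le\delta$. Since $\theta^*$ is feasible, $J(\theta^*+h)\le J(\theta^*)$. The triangle inequality then gives
\[
\sum_{v\notin T}\norm{\nabla h(v)}_p\le\sum_{v\in T}\norm{\nabla h(v)}_p+2\delta .
\]
By \eqref{eq:compat}, $J(h)\le8\sqrt s\norm h+2\delta$. If $\norm h>\delta/\sqrt s$, then $h/\norm h\in X$, and so $\norm h\le2\norm{Ah}\le4\varepsilon$.

\paragraph{Part (2).}
If $n<4\ell_0^2$, the claim is vacuous for small enough $c$. Otherwise, let $\theta^*$ be the test image \eqref{eq:spikes}, after the same reduction of $s$ as in Appendix~\ref{app:risk}. Define the convex cone $\mathcal N=\{\lambda u:\lambda\ge0,\ u\in\partial J(\theta^*)\}$, and let $Y$ be the set of unit vectors in its polar cone.

By \eqref{eq:dual}, $Y$ contains both constant unit vectors, so $\max_{h\in Y}\ip gh\ge0$. By Moreau's decomposition, this maximum equals $\operatorname{dist}(g,\mathcal N)$. Theorem~\ref{thm:lower} with $x=\theta^*$ now gives
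\[
w(Y)=\E\operatorname{dist}(g,\mathcal N)\ge\tfrac12\kappa\sqrt{c_1j}.
\]
Hence $w(Y)^2\ge8csH(s)^{3/2}$ for small enough $c$.

If $\theta^*$ solves \eqref{eq:cs} with $\varepsilon=0$, then $A^{T}\alpha\in\partial J(\theta^*)$ for some $\alpha\in\R^m$. We have $\alpha\ne0$ because $\theta^*$ is not a global minimizer of $J$. So, with $X$ the unit sphere of $\R^m$,
\[
\min_{x\in X}\max_{h\in Y}\ip{\sqrt mA^{T}x}h\le0 .
\]
Since $w(X)\le\sqrt m\le w(Y)/2$, inequality \eqref{eq:gordon} bounds the probability of this event by $\exp(-w(Y)^2/8)\le\exp(-csH(s)^{3/2})$. \qed

\subsection{Proof of Theorem~\ref{thm:planar}}\label{app:planar}

In this section, $\partial S$ is the edge boundary in the graph under discussion. The \term{diamond graph} $D_0$ is a single edge between two terminals, the source and the sink. The graph $D_i$ consists of two branches in parallel between the terminals. Each branch is two copies of $D_{i-1}$ in series, meeting at a midpoint.

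By induction, $D_i$ is series-parallel and hence planar. It has $2^i$ edge-disjoint paths between its terminals, and it has $a_i=\frac23(4^i-1)$ nonterminal vertices. For $i\ge1$, it has at most $4^i$ vertices in total. The next lemma is a version of the isoperimetric inequality of \citet{bgs}, with a short proof included.

\begin{lemma}\label{lem:diamondiso}
Let $i\ge1$. Every vertex set $S$ of $D_i$ satisfies $\min\{|S|,|S^c|\}\le|\partial S|^2$. Consequently, every function $\theta$ on $D_i$ is within Euclidean distance $\TV(\theta)$ of its mean.
\end{lemma}

\begin{proof}
If $S$ separates the terminals, then $|\partial S|^2\ge4^i$ and we are done. Otherwise, after taking complements, $S$ contains neither terminal. We show by induction that then $|S|\le|\partial S|^2$, which is trivial for $D_0$.

If $S$ contains a midpoint, it separates the terminals of two copies of $D_{i-1}$. So $|\partial S|\ge2^i$, which suffices. If it does not, let $\beta_1,\dots,\beta_4$ be the numbers of cut edges in the four copies. By induction, $|S|\le\sum_k\beta_k^2\le|\partial S|^2$.

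The second claim follows by subtracting a median and integrating over level sets, as in Lemma~\ref{lem:coarea}.
\end{proof}

Let $\Psi_i$ be the set of $\pm1$ labelings of $D_i$ that are $+1$ at the source, are $-1$ at the sink, and cut exactly $2^i$ edges. Let $X_i=\max_{\psi\in\Psi_i}\sum_vg_v\psi_v$ and $G_i=\sum_vg_v$, where both sums are over the nonterminal vertices.

\begin{lemma}\label{lem:diamondnoise}
For all $i\ge0$, we have $\E X_i\ge0.4\,i\,2^i$.
\end{lemma}

\begin{proof}
Let $\pi$ be an automorphism of $D_i$ that exchanges the terminals. The map $\psi\mapsto-\psi\circ\pi$ permutes $\Psi_i$. So replacing $g$ by $-g\circ\pi$ preserves $X_i$ and negates $G_i$. Hence $(X_i,G_i)$ and $(X_i,-G_i)$ have the same distribution.

Consider one branch of $D_i$. Let $(X',G')$ and $(X'',G'')$ belong to its copies of $D_{i-1}$ at the source and at the sink. Let $\gamma$ be the noise at the midpoint, and let $F=G'+\gamma+G''$. If $F>0$, label the first copy and the midpoint $+1$, and label the second copy optimally. Otherwise, label the first copy optimally, and label the midpoint and the second copy $-1$. This cuts $2^{i-1}$ edges of the branch and collects
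\[
(G'+\gamma+X'')\,1\{F>0\}+(X'-\gamma-G'')\,1\{F\le0\}.
\]
By independence and the symmetry above, $(X',X'',F)$ and $(X',X'',-F)$ have the same distribution. So the terms involving $X'$ and $X''$ have total expectation $\E X_{i-1}$.

The variables $G'+\gamma$ and $\gamma+G''$ are jointly Gaussian with $F$. Each has covariance $a_{i-1}+1$ with $F$, and $\operatorname{Var}F=2a_{i-1}+1$. The remaining terms therefore have total expectation
\[
\frac{2(a_{i-1}+1)}{\sqrt{2\pi(2a_{i-1}+1)}}\ge\sqrt{\frac{a_{i-1}+1}\pi}\ge2^{i-1}\sqrt{\frac2{3\pi}}\ge0.4\cdot2^{i-1}.
\]
Adding the two branches gives $\E X_i\ge2\,\E X_{i-1}+0.4\cdot2^i$. The lemma follows since $X_0=0$.
\end{proof}

We now prove the theorem. Let $\eta=10^{-5}$ and let $r$ be large. Consecutive diamond graphs differ in size by a factor of at most four, so there is a diamond graph $U$ with $\nu\in[\eta r/4,\eta r]$ vertices. Join $U$ to $D_r$ by a single edge. The resulting graph is planar, and its number of vertices satisfies $n\le2\cdot4^r$ and $\log n\asymp r$.

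Consider the estimator that averages $y$ separately on $U$ and on $D_r$. Its total variance is $2$. By Lemma~\ref{lem:diamondiso}, its squared bias is at most $\TV(\theta^*)^2$. Hence $\Rmm\le3$ over $\BV(1)$.

Now take $\theta^*=1_U\in\BV(1)$. With probability tending to one as $r\to\infty$, all of the following hold:
\begin{enumerate}
\item[(a)] some $\psi\in\Psi_r$, extended by zero to $U$, has $\ip g\psi\ge0.3\,r\,2^r$;
\item[(b)] $\max_v|g_v|\le2\sqrt r$;
\item[(c)] $\sum_{v\in U}|g_v|\le\nu$.
\end{enumerate}
Indeed, (a) follows from Lemma~\ref{lem:diamondnoise}, because $X_r$ is $2^r$-Lipschitz and the terminals contribute only an $N(0,2)$ variable. Item (b) is a union bound, and (c) is the law of large numbers. On this event, we bound $\Delta=\hat\theta_\lambda-\theta^*$ from below for every $\lambda$.

Suppose that $\lambda\le r/20$. We have $\TV(\psi)\le2^{r+1}+1\le3\cdot2^r$ and $\norm\psi\le2^r$. By \eqref{eq:dual} and \eqref{eq:kkt},
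\[
2^r\norm\Delta\ge\ip\Delta\psi\ge\ip g\psi-\lambda\TV(\psi)\ge0.15\,r\,2^r .
\]

Suppose that $\lambda>r/20$, and let $T=\{\hat\theta_\lambda>1/2\}$. If $T$ is empty or $|T|\ge2\nu$, then at least $\nu$ vertices have error at least $1/2$, so $\norm\Delta^2\ge\nu/4$. Otherwise $|\partial T|\ge1$, and $T\setminus U$ contains fewer than half of the vertices of $D_r$. Lemma~\ref{lem:diamondiso} gives $|T\setminus U|\le\sqrt{2\nu}\,|\partial T|$. By (b) and (c),
\[
g(T)\le\nu+2\sqrt{2\nu r}\,|\partial T|\le\frac r{40}|\partial T| .
\]
The estimate decreases strictly across every edge leaving $T$, so the subgradient in \eqref{eq:kkt} has $u(T)=|\partial T|$. Therefore $-\Delta(T)=\lambda|\partial T|-g(T)\ge r/40$, and $\norm\Delta^2\ge(r/40)^2/(2\nu)\ge r$.

In every case $\norm\Delta^2\gtrsim r$. Hence $\Ror\gtrsim\log n$. \qed

\end{document}
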